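# Multicommodity Flow in Bounded Treewidth: Additive Rounding via Cactus Layouts and Iterated Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study max-weight integral multicommodity flow in undirected graphs of treewidth $r$, with capacities on the edges or on both directions of every edge. For trees, Könemann, Parekh and Pritchard showed that an integral flow can match the LP optimum if it may exceed each capacity by an additive constant. They deduced a $1+O(1/\mu)$-approximation, where $\mu$ is the minimum capacity.

We show that additive rounding is possible for every treewidth. Given a tree decomposition of width $r$, we round any fractional multiflow in polynomial time. The value of each commodity is rounded up or down, no weight is lost, and no load grows by more than $O(r^{10})$. This gives a $1+O(r^{10}/\mu)$-approximation once $\mu$ exceeds a constant times $r^{10}$. For fixed $r$, the dependence on $\mu$ is optimal unless P = NP.

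The proof lays the graph out along a cactus so that, at every node, a few paths can be rerouted with bounded total congestion. A counting lemma then allows iterated relaxation on the cactus.

## 1 Introduction

An instance of *max-weight integral multicommodity flow* (WMF) consists of an undirected graph $G=(V,E)$, positive integral capacities, and a set $D$ of commodities. Commodity $d$ has distinct terminals $s_d,t_d$ and a weight $w_d\ge 0$. We seek integral $s_d$-$t_d$ flows, of values $y_d$, that jointly respect the capacities and maximize $w\cdot y$. In *edge-WMF* the capacities are on the edges. In *arc-WMF* both directions of every edge have their own capacity. We write $\mu$ for the least capacity.

Randomized rounding [19] is nearly optimal when $\mu$ is much larger than $\log|V|$. In general graphs, no constant $\mu$ bounds the integrality gap [4]. Trees behave differently. There the problem is APX-hard [11], but edge-WMF has a 4-approximation [7], recently improved to $5/2$ [12]. Moreover, Könemann, Parekh and Pritchard [13] proved that on trees the LP optimum can be attained integrally with additive violation 2 for edges and 6 for arcs. From this they obtained ratio $1+O(1/\mu)$, and they proved a matching hardness result.

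Their argument uses the fact that each commodity has just one path. In a graph of bounded treewidth there are many paths, and each may cross a separator several times. Rounding recursively along balanced separators incurs an error at each of logarithmically many levels. The question is whether this accumulation can be avoided.

**Results.** We show that it can. Throughout, $G$ is given with a tree decomposition of width $r\ge1$; for fixed $r$, one can be found in linear time [5]. Running times are polynomial in both $r$ and the input size. We write $f(a)$ for the load that a multiflow $f$ puts on an arc $a$.

**Theorem 1.** *There are a function $\Delta(r)=O(r^{10})$ and a polynomial-time algorithm as follows. Given a tree decomposition of $G$ of width $r$, weights $w\ge \mathbf 0$, and a rational multiflow $f$ with values $y$, the algorithm finds an integral multiflow $\widehat f$ with values $\widehat y$ such that*

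*(a) $\widehat f(a)\le f(a)+\Delta(r)$ for each of the $2|E|$ arcs $a$;*

*(b) $\lfloor y_d\rfloor\le\widehat y_d\le\lceil y_d\rceil$ for each commodity $d$;*

*(c) $w\cdot\widehat y\ge w\cdot y$.*

The error does not depend on the size of the graph, the number of commodities, or the loads. We know of no published additive bound of this kind for treewidth three, even when $y$ is integral.

**Theorem 2.** *Given a tree decomposition of width $r$, edge-WMF and arc-WMF instances with $\mu\ge4\Delta(r)$ can be approximated in polynomial time within ratio $1+4\Delta(r)/\mu$ of the LP optimum.*

By [13, Theorem 4], there is an $\epsilon>0$ such that ratio $1+\epsilon/\mu$ is NP-hard on trees for every $\mu$. So for each fixed treewidth, the approximability threshold is $1+\Theta(1/\mu)$ as $\mu$ grows.

When all values $y_d$ are integers, Theorem 1 routes every demand in full.

**Corollary 3.** *In a graph of treewidth $r$, integral demands that can be routed fractionally under edge capacities $c$ can be routed integrally under capacities $c+2\Delta(r)$.*

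In particular, the integer flow-cut gap exceeds the fractional one by at most $2\Delta(r)$. Chekuri, Shepherd and Weibel [9] conjectured that the two gaps agree up to a constant factor. Corollary 3 gives an additive form of this for each fixed treewidth. The fractional gap for fixed treewidth is bounded according to a recent preprint [18].

**Related Work.** For unit weights, edge-disjoint paths has a constant-factor approximation in bounded treewidth [8], with ratio $O(r^3)$ [10]. For arbitrary weights, a constant factor is known in outerplanar graphs [17]. These ratios do not tend to 1 as capacities grow.

When the demands are fixed, additive rounding is known for outerplanar graphs [1, 3], fully planar instances [2], and series-parallel digraphs [15]. These results also treat unsplittable demands of different sizes, which ours does not.

We borrow three main ideas. Rounding by repeated halving is due to Lovász, Spencer and Vesztergombi [14]. Our counting lemma extends the endpoint count of [13]. Our layout follows the two-step plan of Bojańczyk and Pilipczuk [6] in their proof of Courcelle's conjecture, and Lemma 11 adapts their technique of splitting the most frequent request between two paths.

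### 1.1 Formulation

A *multiflow* assigns nonnegative *amounts* to directed $s_d$-$t_d$ paths, and is given as a list. The value $y_d$ is the total amount for commodity $d$. The load of an arc is the total amount of the paths using it. The LP relaxation maximizes $w\cdot y$ subject to
$$f(uv)+f(vu)\le c_{\{u,v\}}\quad\text{(edge-WMF)},\qquad f(a)\le c_a\quad\text{(arc-WMF)}.$$
It is solvable in polynomial time. We may add integral upper bounds on the $y_d$, as in the disjoint paths problem; by Theorem 1(b), our results are unaffected.

We use the integrality of single-commodity flows in its standard form: any such flow can be made integral, in polynomial time, by rounding the value on each arc up or down.

### 1.2 Overview of Paper

Section 2 derives the theorems from a layout lemma and a rounding lemma for cacti. Section 3 proves the rounding lemma by iterated relaxation. Section 4 proves the layout lemma. Section 5 lists open problems.

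## 2 Framework and WMF Approximation

A *pair* $i$ has distinct terminals $s_i,t_i$ and consists of an $s_i$-$t_i$ path $P_i$ and a second member $Q_i$. In a *compulsory* pair, $Q_i$ is also an $s_i$-$t_i$ path. In an *optional* pair, $Q_i$ is empty and there is a weight $w_i\ge0$. A *selection* is a set of pairs that contains every compulsory pair and at least half the total weight of the optional pairs.

**Lemma 4 (Halving Lemma).** *Given a list of pairs in $G$, let $L(a)$ be the number of their paths that use arc $a$. In polynomial time we can find a selection, and an $s_i$-$t_i$ path for each selected pair, so that each arc $a$ is used at most $L(a)/2+O(r^{10})$ times.*

The path found for pair $i$ need not be $P_i$ or $Q_i$.

*Proof of Theorem 1.* Set aside the integer part of every amount. Suppose $N$ paths remain, and let $q$ be least with $2^q\ge N$. For each commodity, list its paths and round the partial sums of their amounts up to multiples of $2^{-q}$. Each amount changes by less than $2^{-q}$, so each load grows by at most 1. No value decreases or passes its ceiling. We now have a multiset of at most $2N^2$ paths, each of amount $2^{-q}$.

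For $j=q,\dots,1$, group the paths of each commodity $d$ into compulsory pairs. A leftover path forms an optional pair of weight $w_d$. Apply Lemma 4, and give the resulting paths amount $2^{1-j}$.

In each round the weight does not decrease, and each commodity's number of paths is halved and rounded up or down. This gives (b) and (c). Round $j$ adds $2^{1-j}\cdot O(r^{10})$ to the loads, and summing gives (a). □

*Proof of Theorem 2.* Scale an optimal fractional solution by $1-2\Delta(r)/\mu$ and apply Theorem 1. Scaling frees at least $2\Delta(r)$ units of every capacity, so the result is feasible. The ratio is at most $1/(1-2\Delta(r)/\mu)\le1+4\Delta(r)/\mu$. □

### 2.1 Layouts and Wired Cacti

For $X\subseteq V$, let $\delta(X)$ be the set of edges leaving $X$. Call $X$ *connected* if $G[X]$ is. A *hierarchy of width $h$* is a laminar family of connected sets that includes $V$ and all singletons, such that for each member $Y$, the sets $\delta(W)$ over the children $W$ of $Y$ have a union of size at most $h$.

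By a *cactus* we mean a connected loopless multigraph of maximum degree at most 3 whose cycles are disjoint. Its vertices are called *nodes*. A *layout* of $G$ consists of:

- a cactus $\Gamma$ in which every vertex of $G$ is a leaf;
- for each edge $uv$ of $G$, a $u$-$v$ path in $\Gamma$, called its *track*;
- for each node $x$, a connected set $S_x\subseteq V$ containing an end of every edge whose track visits $x$.

Its *width* is the largest number of tracks visiting one node. Its *congestion* is the largest number of sets $S_x$ containing one vertex.

**Lemma 5 (Layout Lemma).** *From a hierarchy of width $h$ for a graph with at least two vertices, we can compute in polynomial time a layout of width $O(h)$ and congestion $O(h^5)$.*

In a *$k$-wired cactus*, each of the two arcs of every edge carries between 1 and $k$ *wires*. A *walk* is a sequence of wires whose arcs form a walk. It is a *route* if they form a simple path. A *turn* at $x$ consists of a wire entering $x$ and a wire leaving $x$, so any two consecutive wires of a walk make a turn.

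Given a *budget* $b(\tau)$ for each turn $\tau$, the *excess* of a family of walks at $x$ is
$$\sum_{\tau\text{ at }x}\max\{0,\ (\text{number of times }\tau\text{ is made})-b(\tau)\}.$$

**Lemma 6 (Cactus Lemma).** *Consider pairs of routes in a $k$-wired cactus, all of whose terminals are distinct leaves. Let $b(\tau)$ be half the number of these routes that make turn $\tau$. In polynomial time we can find a selection, and an $s_i$-$t_i$ walk for each selected pair, with excess $O(k^4)$ at every node.*

### 2.2 Proof of Lemma 4

**Obtaining a hierarchy.** We may assume $G$ is connected. We first split its vertices in a standard way (compare [16]). Make the tree decomposition rooted and binary. Give each edge, and each terminal of each pair, a private leaf whose bag contains it. Create a vertex $(v,\theta)$ for each $v$ in the bag of each tree node $\theta$. Join copies of the same vertex at adjacent tree nodes, and place each original edge and terminal at its private leaf.

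The new graph is connected, has maximum degree at most 3, and has distinct terminals. Paths lift to it, and walks project back, with the same use of the original arcs.

Take all singletons and, for each $\theta$, the components of the subgraph induced by the copies at or below $\theta$. If $Y$ is a non-singleton component, choose $\theta$ lowest for $Y$. Every edge leaving a child of $Y$ has an end at $\theta$. So this is a hierarchy of width $3(r+1)$.

From now on, $G$ denotes the new graph. Lemma 5 gives a layout of width $k=O(r)$ and congestion $\kappa=O(r^5)$. Delete the nodes and edges of $\Gamma$ that lie on no track. Since $G$ is connected, a cactus remains.

**Wires.** For each arc $uv$ of $G$, direct its track from $u$ to $v$ and put a wire on each arc of this track. The *home* of these wires is $u$. Then $\Gamma$ is $k$-wired. We also add a *stub*: an extra wire entering each source or leaving each sink, whose home is that terminal. Each given path now becomes a walk from stub to stub.

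To *realize* a turn $(\omega,\omega')$ is to give a walk in $G$ from the home of $\omega$ to the home of $\omega'$. Realizing all turns of a walk between stubs connects its terminals in $G$. We use two kinds of realization.

- A turn $(\omega,\omega')$ of one of the given walks has a *native* realization. This is the arc $a$ if $\omega$ is the last wire of $a$, and the empty walk otherwise. Together, the native realizations of all turns of the given walks use $a$ exactly $L(a)$ times.
- Any turn at $x$ can be realized by a *detour*: a path all of whose edges have an end in $S_x$. An edge of $G$ is available to the detours of at most $2\kappa$ nodes.

It therefore suffices to use at most half of the native realizations of each turn, together with $O(k^5)$ detours per node.

**Parsing the walks.** A *loop* at $x$ is a stretch $\omega,\dots,\omega'$ of a given walk in which $\omega$ enters $x$ and $\omega'$ leaves $x$. Its *label* is the turn $(\omega,\omega')$.

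To *erase* the loops of a walk, start at its first wire, jump to the last wire that leaves the node just entered, and repeat until the final wire is reached. Each jump spans a loop. Erasure turns each given walk into a route between its stubs. Call the loops it spans *top loops*.

Now let $\omega,\alpha,\dots,\omega'$ be a loop with more than two wires. Applying erasure from $\alpha$ onward gives a sequence $\omega,\alpha,\dots,\beta,\omega'$, which we call the *expansion* of the loop. The wires $\alpha,\dots,\beta$ go once around a *circuit*, meaning either the two arcs of one edge or a cycle of $\Gamma$ in one of its directions. The *children* of the loop are the two-wire loop $\omega,\alpha$ and the loops spanned by the jumps. Their labels are exactly the turns of the expansion.

Starting from the top loops, parse recursively until only two-wire loops remain. These correspond bijectively to the occurrences of turns in the given walks. Let $n_0(\tau)$ count the top loops labelled $\tau$, and let $n_1(\tau)$ count the other parsed loops labelled $\tau$. Then $n_1(\tau)$ is also the number of times $\tau$ occurs in expansions.

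**A stock of replacements.** If $m$ two-wire loops have label $\tau$, put $\lfloor m/2\rfloor$ native realizations of $\tau$ in a stock.

Mark one arc of each circuit. Group the expansions by their circuit and by the wires $\omega,\alpha,\gamma,\beta,\omega'$, where $\gamma$ is the wire of $\alpha,\dots,\beta$ on the marked arc. For a group of size $m$, we construct $\lfloor m/2\rfloor$ new expansions with the same data and add them to the stock.

To do so, give each old expansion in the group the amount $\lfloor m/2\rfloor/m\le\frac12$. Fix a circuit and a wire $\gamma$. The portions $\alpha,\dots,\gamma$ form a flow with integral supplies and the single sink $\gamma$, in an acyclic network whose vertices are wires and whose arcs are turns. Round this flow, keeping the supplies, and decompose it into paths. Treat the portions $\gamma,\dots,\beta$ symmetrically, and concatenate paths as the groups require.

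A node lies on at most five circuits, so at most $10k$ rounded flows affect it. Hence $\tau$ occurs at most $n_1(\tau)/2+10k$ times within the stock's expansions. On the other hand, if $g(\tau)$ groups have label $\tau$, the stock has at least
$$\tfrac12\big(n_0(\tau)+n_1(\tau)\big)-g(\tau)-1$$
entries labelled $\tau$. At any node, the terms $g(\tau)+1$ sum to $O(k^5)$.

**Realizing the solution.** Apply Lemma 6 to the erased routes, and attach stubs to the resulting walks. Their excess over the budget $n_0/2$ is $O(k^4)$ at each node.

While some turn $\tau$ is unrealized, take an unused stock entry labelled $\tau$. A native entry realizes the turn. An expansion is spliced in, replacing the turn by several unrealized ones. If no entry is left, use a detour. Each entry is used at most once, so the process ends in polynomial time.

The number of detours for $\tau$ is at most the amount by which its occurrences, in the walks from Lemma 6 and in the stock's expansions, exceed its stock entries. There are $O(k^2)$ turns at a node. By the bounds above, the node needs $O(k^4)+O(k^3)+O(k^5)=O(k^5)$ detours.

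Thus arc $a$ is used at most $L(a)/2+O(\kappa k^5)$ times. Projecting to the original graph and shortcutting walks to paths completes the proof. □

## 3 Iterated Relaxation in a Wired Cactus

We now prove Lemma 6. We may treat optional and compulsory pairs separately and add the excesses. So assume all pairs are of one kind, and put $w_i=0$ for compulsory pairs.

Give $P_i$ amount $z_i$ and $Q_i$ amount $1-z_i$, starting with $z_i=\frac12$. Let $\ell(a)$ be the total amount of the routes using arc $a$ of $\Gamma$, and let $\ell_0(a)$ be its initial value. A pair, with its routes and terminals, is *live* until $z_i$ becomes integral. It is then *retired*, and $z_i$ is frozen.

The algorithm shrinks the cactus. Each live terminal is *parked* at a node of the current cactus, initially its own leaf. Live routes are restricted to the current cactus, so they run between the nodes where their terminals are parked.

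Some nodes are *junctions*; initially all are. Every other node has degree 2, and every cycle has at least two junctions. A cycle with exactly two is *thin*. A *corridor* is a path between two junctions with no junction inside. An end of a corridor is an *anchor* of it if that end is a leaf, or if the corridor lies on a thin cycle.

Each corridor gives two directed corridors. A *segment* of a route in a directed corridor $C$ is a maximal nonempty subroute on the arcs of $C$. Its *type* is $(\alpha,\beta)$, where $\alpha$ and $\beta$ are its wires on the first and last arcs of $C$. We write $*$ in place of a wire if the segment does not use that arc.

Certain arcs are *guarded*. For optional pairs, all arcs are guarded initially. For compulsory pairs, we choose a direction around each cycle and guard only the arcs in that direction.

The linear program $(\mathcal L)$ maximizes $w\cdot z$ over the live variables $z_i\in[0,1]$, subject to the following constraints in the current cactus.

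1. For each turn at a junction, the amount of live routes making it keeps its current value.
2. For each directed corridor and each type other than $(*,*)$, the amount of live segments of that type keeps its current value.
3. Each guarded arc satisfies $\lfloor\ell_0(a)\rfloor\le\ell(a)\le\lceil\ell_0(a)\rceil$.

We refer to these as (1)–(3). Note that (2) fixes the loads on the first and last arcs of each directed corridor. Inside a corridor, the LP ignores wires. Put $K=180k^2$.

**Procedure CactusSolver.** While the cactus has an edge, perform the first step that applies.

- **Merge.** If a junction has degree 2 and is not on a thin cycle, make it a non-junction.
- **Prune.** If a corridor joins a leaf to $x$, and its nodes other than $x$ hold at most $K$ live terminals, delete those nodes and park the terminals at $x$.
- **Collapse.** If a thin cycle holds at most $K$ live terminals, contract it to a new junction and park the terminals there.
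- **Relax.** If a guarded arc $a$ lies in a corridor with anchor $x$, and the inner nodes of the corridor between $x$ and $a$ hold at most $K$ live terminals, stop guarding $a$.
- **Solve.** Move $z$ to an optimal extreme point of $(\mathcal L)$, and retire the pairs that become integral.

When one node remains, set each live $z_i$ to 1 and retire its pair.

A node created by Collapse has degree at most 2 and lies on no cycle. A node starts with at most $K$ terminals and receives more from at most three Prune steps. So at most $4K$ terminals are ever parked at one node.

The following lemma is proved in Section 3.2.

**Lemma 7 (Counting Lemma).** *Whenever Solve is performed, every extreme point of $(\mathcal L)$ has an integral live variable.*

**Property 8.** *CactusSolver runs in polynomial time, and $w\cdot z$ never decreases.*

*Proof.* Each step reduces the total number of nodes, junctions, guarded arcs and live pairs. Each Solve step multiplies the common denominator of $z$ by at most a subdeterminant of a matrix with bounded integer entries, so bit lengths stay polynomial. The current $z$ is always feasible for $(\mathcal L)$, and $w\ge\mathbf0$. □

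So the compulsory pairs, or the optional pairs that finish with $z_i=1$, form a selection.

**Property 9.** *Every arc $a$ of the current cactus satisfies $|\ell(a)-\ell_0(a)|\le2K+1$.*

*Proof.* While $a$ is guarded, the difference is at most 1. Suppose $a$ is relaxed using anchor $x$, and let $a'$ be the arc at $x$ in the same directed corridor. Until $a$ is deleted, $x$ remains an end of its corridor, so $\ell(a')$ is constant. A live route that uses just one of $a,a'$ has a terminal parked between them. At most $K$ pairs have such a terminal, so $\ell(a)$ subsequently changes by at most $2K$.

It remains to consider the arcs that are never guarded, when the pairs are compulsory. The routes $P_i$ and $Q_i$ use the same arcs on bridges, so those loads are constant. Their difference is a circulation. Hence, in each step, $\ell(uv)-\ell(vu)$ changes by the same amount for all arcs $uv$ in the chosen direction around a cycle. By (2), that amount is zero. So $\ell(vu)$ changes exactly as $\ell(uv)$ does. □

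### 3.1 Recovering the Walks

We must still choose wires inside the corridors. The next lemma, proved in Section 3.3, does this.

Let $F$ be a directed path with between 1 and $k$ wires on each arc. A *job* is a nonempty subpath of $F$, and it may prescribe its first wire, its last wire, or both. A *lane* is a route in $F$ with a positive amount.

Each job with a prescription *owns* lanes of total amount 1. They begin with its first wire if that is prescribed, and end with its last wire if that is prescribed. A lane has at most one owner. An end of a job is *loose* if its wire is not prescribed. An end of a lane is *loose* if its wire is not prescribed by an owner.

**Lemma 10 (Lane Lemma).** *Let $B\ge k^2$ be an integer. Suppose that*

*(i) each inner node of $F$ has at most $B$ loose job ends, and loose lane ends of total amount at most $B$;*

*(ii) on each arc, the number of jobs is at most $B$ plus the amount of lanes.*

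*Take as the budget of a turn the amount of lanes making it. In polynomial time we can choose wires for all jobs, respecting their prescriptions, with excess $O(B)$ at each node.*

*Proof of Lemma 6.* When Collapse creates a node, define $b(\tau)$ there as the current amount of live routes making $\tau$.

We maintain jobs and lanes alongside CactusSolver, splitting a lane into copies of smaller amounts when necessary. Lanes have types, just as segments do. The invariant is:

> In each directed corridor, for each type other than $(*,*)$, the unowned lanes and the live segments have the same total amount.

Initially each used wire is a lane, with the amount of the routes that use it. By (2), changing $z$ preserves the invariant. Three events need attention.

*Retirement.* If a retiring pair has a route of amount 1, we *commit* that route. We keep its turns at junctions. Each of its segments becomes a job that prescribes the wires named in its type. Unless the type is $(*,*)$, the job takes ownership of lanes of that type with total amount 1.

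*Merge at $x$.* Distribute the unowned lanes that start or end at $x$ among the live segments of the same directed corridor and type, according to their amounts. Wherever a live route passes through $x$, concatenate the lanes assigned to its two segments. This restores the invariant. The lanes now make each turn at $x$ with the same amount as the live routes. The unowned lanes that still start or end at $x$ correspond to routes with a terminal there, so they have total amount at most $4K$.

*Collapse.* Group the live routes that enter and leave the cycle by four wires: the one before the cycle, the first and last on the cycle, and the one after it. There are at most $4k^4$ groups. For a group of total amount $m$, commit $\lfloor m\rfloor$ copies of this passage, and call them *shuttles*. Each shuttle consists of two turns at junctions and one job.

When Prune or Collapse removes a corridor, apply Lemma 10 with $B=4K$ to each of its directions, using all jobs and lanes there.

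For (i), a loose job end is a terminal parked at that node. A loose lane end at an inner node was left by the Merge at that node. For (ii), the lanes on $a$ always have total amount $\ell_0(a)$. The jobs on $a$ number at most $\ell(a)$, since shuttles are drawn from live amounts. So Property 9 applies.

By (1), the turns kept at a node, together with the lane amounts created when it is merged, stay within $b$. Therefore the committed routes and shuttles together have excess $O(k^2)$ at every node.

Each selected pair now has a route in the cactus as it stood when the pair retired. Undo the Prune and Collapse steps in reverse order, at each step updating the selected pairs that were then live.

Each step moved at most $K$ terminals. Extend their walks along paths in the restored corridor or cycle, using arbitrary wires. A node takes part in $O(1)$ such steps, so these extensions add $O(k^2)$ to its excess.

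When undoing a Collapse, we must also replace each turn at the contracted node by a passage through the cycle. Use a shuttle with the same two outer wires if one remains, and otherwise an arbitrary path in the cycle. The excess at the contracted node is $O(k^2)$, and the shuttles fall short of its budget by at most $4k^4$ in total. So $O(k^4)$ arbitrary paths suffice.

Contracted nodes never lie on cycles, so this last cost arises at most once at each node. The final excess is $O(k^4)$. Distributing and concatenating lanes greedily adds only polynomially many lanes per event, so the running time is polynomial. □

### 3.2 Proof of Lemma 7

Let $p$ be the number of thin cycles plus the number of corridors that end at a leaf. We claim that $p\ge1$ and that there are at most $5p$ junctions.

Since Merge does not apply, each junction is a leaf, has degree 3, or lies on a thin cycle. If the cactus is a path or a cycle, then $p=1$ and there are two junctions. Otherwise, contract every cycle to obtain a tree. Each of its leaves is a leaf of the cactus or a thin cycle, so it has between 2 and $p$ leaves. Its degrees that are at least 3 therefore sum to at most $3p$. This bounds the junctions that are neither leaves nor on thin cycles, and at most $2p$ others remain. The claim follows.

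Consequently there are at most $15p$ directed corridors. The constraints (1) and (2), together with one more per directed corridor, number at most
$$5p\cdot6k^2+15p\,(k+1)^2\le90k^2p.$$

Let $N$ be the number of live pairs. It is positive, since $p\ge 1$ and neither Prune nor Collapse applies. Suppose an extreme point has no integral variable. Then it is determined by $N$ linearly independent tight constraints from (1)–(3). Call an arc *tight* if its constraint (3) is one of these. There are at least $N-90k^2p$ couples $a,a'$ of consecutive tight arcs within a directed corridor.

For such a couple, $\ell(a')-\ell(a)$ is an integer at the extreme point. By independence, it is a non-constant function of the live variables. Up to an integer from retired pairs, it equals the amount of live routes that start between $a$ and $a'$ in the corridor's direction, minus the amount that end there in that direction.

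*Charge* the terminals at which these routes start or end. A single terminal contributes $\pm z_i$, $\pm(1-z_i)$ or $\pm1$. With fewer than two terminals, the difference would be fractional or constant. So each couple charges at least two.

No terminal is charged twice. For an optional pair, its only route has one direction at that terminal. For compulsory pairs, only one direction of a corridor is guarded.

We next find uncharged terminals. Terminals at junctions are never charged. Consider a corridor with an anchor. If it has no guarded arc, none of its terminals is charged. Otherwise, since Relax does not apply, more than $K$ live terminals lie between the anchor and the nearest guarded arc, and these are uncharged.

Since Prune and Collapse do not apply, it follows that each thin cycle holds more than $K$ uncharged live terminals. So does each corridor ending at a leaf, excluding its other end. These $p$ node sets are disjoint. Counting all live terminals gives
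$$2N>2(N-90k^2p)+Kp=2N,$$
a contradiction. □

### 3.3 Proof of Lemma 10

*Step 1: jobs with two prescriptions.* The lanes of such a job cover exactly its subpath. Regard their amounts as nonnegative variables. Require a total of 1 for each of these jobs, and an unchanged combined amount on each turn. Take a basic solution. A job left with a single lane uses it, and we remove both.

For each remaining job of this kind, subtract the columns of two of its lanes with positive amount. These differences are linearly independent and are supported on the rows of turns. A nonzero term in the determinant of a maximal nonsingular submatrix assigns distinct turns to the jobs, each made by a lane of its job.

Cut each such job, and its lanes, at the node of its assigned turn. At most $k^2$ jobs are cut at any node. Hence loose ends remain $O(B)$ per inner node, and rejoining the jobs later adds at most $k^2$ to the excess. Every job now has at most one prescription.

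*Step 2: integral lanes.* Divide the lanes into three classes: those with a prescribed first wire, those with a prescribed last wire, and the rest. Each class is a single-commodity flow in the acyclic network of wires and turns, with a common source and sink added.

Round each flow so that the amounts making a turn, using a wire, starting at a wire and ending at a wire are each rounded up or down. Decompose the result into lanes of amount 1. In the first two classes, the amounts at prescribed ends were already integers. So each job with a prescription can again own a lane, now a single one.

Rounding adds at most 3 to each turn and $O(k)$ loose ends to each node. It removes at most $3k$ lanes from each arc. Add $B+3k$ arbitrary unowned lanes along all of $F$. Every arc now has at least as many lanes as jobs, and the lanes have excess $O(B)$ at each node.

*Step 3: assigning jobs to lanes.* A job and the lane it owns share their prescribed end, so one of their subpaths contains the other. Let the job use the lane on their common part, and delete that part from both. This satisfies all prescriptions. Each arc still has at least as many lanes as jobs. Every remaining end lies at a former loose end, so there are $O(B)$ of them at each inner node.

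Now sweep along $F$. A job stays on its lane until one of them ends. When a job starts, or outlasts its lane, it takes any lane that is unoccupied on the next arc. One always exists.

Each turn of a lane is used at most once. A job makes any other turn only where a lane ends under it, or where its remainder meets the part assigned to its own lane. There are $O(B)$ such events at each inner node. □

## 4 Constructing the Layout

We prove Lemma 5 in two steps. The first thins out the hierarchy so that the boundaries of its sets can be connected with low congestion. The second arranges the parts of each remaining set in a cactus.

### 4.1 Connecting the Boundaries

Let $\mathcal X$ be a hierarchy of width $h$. Write $\partial X$ for the set of vertices of $X$ incident with $\delta(X)$.

**Lemma 11.** *In polynomial time we can find a subfamily $\mathcal W\subseteq\mathcal X$, containing $V$ and all singletons, with the following properties. Here the* parts *of $X\in\mathcal W$ are its children in $\mathcal W$.*

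*(a) Each $W\in\mathcal W\setminus\{V\}$ has a connected subset $H_W\supseteq\partial W$, and each vertex lies in $O(h^3)$ of these subsets.*

*(b) The parts of each non-singleton $X\in\mathcal W$ can be ordered so that at most $4h$ edges join any initial sequence of parts to the rest of $X$.*

*Proof.* We work downward from $V$. Each chosen set $X$ has a multiset $R_X$ of *requests*, which are ordered pairs of vertices of $\partial X$. Some are inherited. In addition, if $X\ne V$, it has its *own* requests $(u_0,u)$ for one fixed $u_0\in\partial X$ and all $u\in\partial X$. There are at most $h$ of these.

Let $X$ be a non-singleton, and let $(u,v)$ be its most frequent request. For $X=V$, take any $u=v$. Call a member $Y\subseteq X$ of $\mathcal X$ *blocking* if $|Y|>1$ and $Y$ meets every $u$-$v$ path in $G[X]$. In particular, $X$ is blocking. Choose as the parts of $X$ the maximal non-blocking members of $\mathcal X$ inside $X$. They partition $X$, they include $\{u\}$ and $\{v\}$, and each has a blocking parent in $\mathcal X$.

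*Part (a).* Contract the parts in $G[X]$. No non-singleton part separates $u$ from $v$. By Menger's theorem, there are two $u$-$v$ paths that share only singleton parts. Divide the copies of $(u,v)$ between them as evenly as possible. Send every other request along an arbitrary simple path. Each part visited by a request inherits the pair of vertices at which the request enters and leaves it, counting the request's own ends as such vertices.

We claim that non-singleton sets have at most $2h^3+h$ requests. If $|R_X|<2h^3$, this is clear for the parts of $X$. Otherwise $(u,v)$ has at least $2h$ copies. Each non-singleton part then avoids at least $h$ of them and adds at most $h$ requests of its own. The claim follows by induction, and singletons have at most one more request.

At the end, each request has been refined to a path in $G$, and each vertex lies on $O(h^3)$ of these paths. Let $H_W$ be the union of the paths for the own requests of $W$.

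*Part (b).* The minimal blocking sets are disjoint and connected. Contract each of them, and number them $Z_1,\dots,Z_s$ along a $u$-$v$ path. No edge, and no component of $G[X]-\bigcup_i Z_i$, links two non-consecutive sets $Z_i$. Otherwise a $u$-$v$ walk could avoid a set between them.

Let $A_i$ consist of $Z_i$ and the components for which $i$ is the least index of an adjacent set. Each $A_i$ is a union of parts. An edge between different blocks joins some $A_i$ to $A_{i+1}$ and belongs to $\delta(Z_{i+1})$. If we list the blocks in order, at most $2h$ such edges cross any position. It remains to order the parts within $A_i$ so that at most $2h$ edges of $G[A_i]$ cross any position.

Let $W\subseteq A_i$ be a part, with parent $Y$ in $\mathcal X$. If $W\subseteq Z_i$, then $Y=Z_i$. Otherwise, as $Y$ is connected and contains some $Z_j$, it contains a path from $W$ to $\bigcup_jZ_j$. This path first reaches $Z_i$ or $Z_{i+1}$, and by laminarity $Y$ contains that set.

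List first the parts whose parents contain $Z_i$, and then the others. Within each group the parents are nested, and we order the parts by decreasing parent.

Consider the position just after a part with parent $Y$. An edge within that part's group that crosses this position leaves a child of $Y$, so there are at most $h$ such edges. Edges between the two groups leave the largest parent of the second group, so there are at most $h$ of those as well. □

### 4.2 Proof of Lemma 5

We build the layout upward. The cactus for a set $U$ has a *top* node of degree at most 2. Edges inside $U$ have complete tracks, and edges of $\delta(U)$ have partial tracks ending at the top. A single vertex $v$ is its own cactus and top, with $S_v=\{v\}$.

Suppose disjoint sets $U_1,\dots,U_m$ have cacti, and each edge leaving their union is marked *left* or *right*. To form a *ring* over them, create a cycle $x_0x_1\cdots x_m$, join each $x_j$ with $j\ge1$ to the top for $U_j$, and make $x_0$ the new top. An edge between $U_i$ and $U_j$ has its track completed along the cycle, avoiding $x_0$. An edge leaving the union from $U_j$ has its track extended to $x_0$, through decreasing indices if marked left and increasing indices otherwise.

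Fix a non-singleton $X\in\mathcal W$ whose parts already have cacti. A *piece* is a list of parts of $X$ whose union $U$ is connected, with each edge of $\delta(U)$ marked left or right. Draw these parts as points on a line, and let the marked edges run off the corresponding ends. A *gap* is a position between consecutive parts or at either end. The *breadth* of the piece is the largest number of edges over a gap. By Lemma 11(b), all of $X$ forms a piece of breadth at most $5h$.

The *strip* of an interval of parts is the portion of this drawing between its two end gaps. It is a graph in which edges are cut off at those gaps, each cut end being a new vertex of degree 1. A component *spans* the strip if it has cut ends on both sides.

**The recursion.** A piece with one part already has a cactus. Consider a piece with at least two parts and breadth $\lambda$. From left to right, divide it into intervals $I_1,\dots,I_m$. End each interval as soon as it is nonempty and its strip has at most one spanning component. The last interval may end because the parts run out.

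Let $I_j^-$ be $I_j$ without its last part. If $I_j^-$ is nonempty, its strip has at least two spanning components. The *subpieces* of $I_j$ are its last part, and the nonempty sets of parts in the components of the strip of $I_j^-$. Edges leaving such a component are marked by the side on which they are cut off.

Each component has a cut end, since the piece is connected. So there are at most $2\lambda+1$ subpieces. For each component there is a different one that spans the strip and thus has an edge over every gap. So each subpiece is a single part or has breadth at most $\lambda-1$.

Build cacti for the subpieces recursively. Form a ring over the subpieces of each $I_j$, with any order and marks, and then a ring $x_0x_1\cdots x_m$ over $I_1,\dots,I_m$. The recursion within $X$ has depth at most $5h$.

**Width.** The *nodes of $I_j$* are $x_j$ and the nodes of the ring over its subpieces. There are $O(h)$ of them. A track visiting one belongs to an edge over an end gap of $I_j$ or over the gap before its last part. A track visiting $x_0$ belongs to $\delta(U)$. So each of these nodes is visited by at most $3\lambda\le15h$ tracks. A leaf is visited by at most $h$.

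**Congestion.** Let $3\le j\le m-2$, and consider the strip of $I_{j-1}\cup I_j\cup I_{j+1}$. There are parts on both sides of it, so it has a spanning component $M$.

We claim that $M$ contains the whole strip of $I_j$. Any other component meeting that strip has a cut end, because the piece is connected. It therefore contains a spanning component of the strip of $I_{j-1}$ or of $I_{j+1}$. But $M$ contains another, contrary to the choice of these intervals. This proves the claim. Since $M$ contains a part and is connected, each of its edges has an end in one of its parts.

For the nodes $x$ of $I_j$, let $S_x$ be the union of the sets $H_W$ over the parts $W$ in $M$. For $x_0$, and for the nodes of the at most four other intervals, take the union over all parts of the piece. Each $H_W$ is connected and contains $\partial W$. Hence $S_x$ is connected and contains an end of every edge whose track visits $x$.

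Within one piece, each $H_W$ is used for $O(h)$ nodes. A part lies in $O(h)$ pieces, so $H_W$ is used $O(h^2)$ times in all. By Lemma 11(a), the congestion is $O(h^5)$. All steps take polynomial time. □

This completes the proofs of Theorems 1 and 2.

## 5 Closing Remarks

We have not tried to optimize the exponent in $\Delta(r)$. Some dependence on $r$ is necessary, by the integrality gaps in [4].

Theorem 2 requires $\mu\ge4\Delta(r)$. For smaller capacities, Theorem 1 still attains the LP optimum with additive violation, but we do not obtain a feasible constant-factor approximation. The missing step is an analogue of the colouring theorem of [7] that allows paths to be rerouted.

The results of [13] also cover vertex capacities. Our proof splits a vertex into many copies, and detours may pass through all of them. It therefore bounds the error at a vertex only by its degree times $\Delta(r)$. Is there a bound depending on $r$ alone?

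Finally, does Theorem 1 hold with a constant error in planar graphs? Large grids have no layouts of bounded width, so a different structure would be needed.
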